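# Faster Clustering of Axis-Parallel Affine Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the k-center problem for n axis-parallel affine subspaces of dimension at most Δ in ℝᵈ, which model data records with at most Δ missing entries. Lee and Schulman gave a (1+ε)-approximation in time $2^{O(\Delta k\log k\,(1+1/\varepsilon^2))}nd$. We prove three results for k ≥ 2.

1) A deterministic (1+ε)-approximation in time
$$2^{O\left(k\Delta\log(k/\varepsilon)\;+\;(k\log k)/\varepsilon\right)}\,nd.$$
In the exponent, Δ is now multiplied by log(1/ε) rather than 1/ε². The second term is the Bădoiu–Clarkson exponent for complete data.

2) For Δ ≥ 6 and ε below an absolute constant, a reduction to (1+ε)-approximate clustering from 3-SAT with Ω(kΔ log(k/ε)) clauses. When Δ ≥ 1/ε, this number of clauses has the same order as our exponent.

3) For fixed k and δ > 0, an approximation with constant ratio, depending on k and δ, in time $2^{\delta\Delta}\mathrm{poly}(n,d)$. For k ≥ 3 this relies on the subexponential satisfiability algorithms announced in 2026.

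## 1 Introduction

A record with d numerical features is a point of ℝᵈ. If some features were never measured, the possible completions of the record form an axis-parallel affine subspace, or *flat*. Gao, Langberg and Schulman [10] proposed clustering these flats directly, without first filling in the blanks. In the k-center version we seek k balls of the smallest common radius such that each flat meets one of them.

Missing entries create two difficulties. A flat says nothing about where its center lies in its free coordinates. Moreover, a center that nearly achieves the optimal radius can be far from every optimal center [14, Lemma 3.3], so the usual argument for fast convergence on points fails. The approximation scheme of Lee and Schulman [14] accordingly makes O(Δ/ε²) guesses per cluster. We show that O(Δ + 1/ε) guesses suffice, together with O(Δ log(1/ε)) further bits.

### 1.1 Related Work

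For points, Bădoiu, Har-Peled and Indyk [3] introduced the method of picking an uncovered point and guessing its cluster. Bădoiu and Clarkson [2] improved its running time to $2^{O(k\log k/\varepsilon)}nd$.

Gao, Langberg and Schulman treated one center for flats [10], and two or three centers for lines [11]. Lee and Schulman [14, Theorem 5.2] handled all k and Δ in the axis-parallel case, by combining the guessing method with Panigrahy's moving ball [17]. Theirs is the closest work to ours, and we know of no published improvement of its running time. Later approximation schemes and coresets for missing entries address sum objectives such as k-means [6, 8, 9].

The exponential lower bounds of [14] treat k and Δ separately and assume the exponential time hypothesis. Two preprints of October 2026 announce that this hypothesis is false [1, 16], and a further proof appears in [18]. We therefore state our hardness result as an unconditional reduction. See [12] for lower bounds on k-means under a weakened hypothesis.

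### 1.2 Our Results

Throughout, k ≥ 2, 0 < ε ≤ 1, logarithms are binary, and
$$E=k\Delta\log(k/\varepsilon)+(k\log k)/\varepsilon .$$

**1) A faster approximation scheme.** Our main result, Theorem 5.2, is a (1+ε)-approximation for axis-parallel flats in time $2^{O(E)}nd$. For Δ ≥ 1, the ratio of E to the exponent of [14] is at most ε² log(2/ε) + ε/Δ. For example, accuracy ε = 1/min(k,Δ) now takes time $2^{O(k\Delta\log k)}nd$, a bound that [14] gives only for constant ε. For constant ε the two exponents have the same order.

| Input | Exponent for ratio 1+ε | Source |
|---|---|---|
| Points | O(k log k / ε) | [2] |
| Axis-parallel flats, Δ ≥ 1 | O(kΔ log k / ε²) | [14] |
| **Axis-parallel flats, Δ ≥ 0** | **O(kΔ log(k/ε) + k log k / ε)** | **Theorem 5.2** |

*Table 1: Each running time is nd times 2 raised to the exponent shown.*

**2) Hardness in all three parameters at once.** For Δ ≥ 6 and small ε, Theorem 4.1 embeds formulas with Ω(kΔ log(k/ε)) clauses. Lee and Schulman asked whether their exponent can be reduced to O(Δ + k log k). An approximation scheme with that exponent for each fixed ε would solve 3-SAT with M clauses in time $2^{O(\sqrt M)}$.

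**3) Constant ratios with an arbitrarily small exponential base.** Theorem 6.1 reduces approximate clustering to few instances of k-SAT. For fixed k and δ > 0, the algorithms of [1, 16, 18] then give a constant ratio in time $2^{\delta\Delta}\mathrm{poly}(n,d)$. Nothing else in this paper uses those algorithms.

## 2 Preliminaries

A flat l is given by its set $S_l\subseteq[d]$ of fixed coordinates, with $|S_l|\ge d-\Delta$, and by their values $x_l\in\mathbb R^{S_l}$. We discard flats with no fixed coordinate, and coordinates fixed by no flat. The optimal radius for k centers is R*. Arithmetic, comparisons and square roots have unit cost.

A *partial center* is a vector $z\in\mathbb R^D$ with domain D ⊆ [d]. We put $d(z,l)=\|z|_{S_l}-x_l\|$ if $S_l\subseteq D$, and d(z,l) = ∞ otherwise. When d(z,l) is finite, it is the distance from l of every completion of z.

The *error* of z with respect to a target point c* is
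$$\Phi=\|c^*|_D-z\|^2 .$$
For the analysis we fix optimal centers $c^*_1,\dots,c^*_k$, and give each flat l an *owner* j with $d(c^*_j,l)\le R^*$. The j-th partial center $z_j$ has domain $D_j$ and error $\Phi_j$ with respect to $c_j^*$.

## 3 Moving one center

Consider the following game, where $\varepsilon=2^{-L}$ for an integer L ≥ 1. There is a hidden point c*. In each round an adversary presents a flat l with d(c*,l) ≤ 1 and d(z,l) > 1+ε. A helper who knows c* then chooses one instruction of Algorithm 1.

**Algorithm 1: Step or Jump.** Initially D = ∅ and λ = 1.

1. If D = ∅, the only instruction is START: set $z=x_l$.
2. If D ≠ ∅ and $S_l\not\subseteq D$, the instructions are EXTEND(i), for integers |i| ≤ 1/ε: add the first $a\in S_l\setminus D$ to D, and set $z_a=x_{l,a}+i\varepsilon$.
3. If $S_l\subseteq D$, let g be the unit vector from z towards its projection on l. The instructions are:
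   - SHORT: add εg to z.
   - LONG: add (λ/8)g to z.
   - JUMP(ν), for nonzero $\nu\in\mathbb Z^{D\setminus S_l}$ with $\|\nu\|_1\le3\Delta$: add $\sqrt{\lambda/(2\Delta)}\,\nu$ to z.
   - HALVE: replace λ by λ/2.

Measuring the error only on the coordinates seen so far is an idea of [14], and shrinking step lengths go back to [2]. The new ingredient is JUMP.

The number λ estimates Φ. If a constant fraction of the error lies in the fixed coordinates of l, then a step of length proportional to λ is safe, just as for points. Otherwise a constant fraction of the error lies in the free coordinates of l. This is a known set of at most Δ coordinates, so O(Δ) bits describe a move that shrinks the error by a constant factor. Only O(log(1/ε)) such moves are needed before short steps can finish.

**Theorem 3.1.** *The helper can ensure that the game lasts O(Δ + 1/ε) rounds, and that the arguments of all its instructions take O(Δ log(1/ε)) bits in total.*

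See Appendix A for the proof.

## 4 Clustering Hardness

Each of the k centers has Δ coordinates about which its first flat says nothing. We show that each such coordinate can carry Ω(log(k/ε)) bits of a satisfying assignment.

**Theorem 4.1.** *There are absolute constants c, ε₀ > 0 with the following property. Given k ≥ 2, Δ ≥ 6, a rational ε ∈ (0, ε₀], and a 3-CNF formula with at most c·kΔ log(k/ε) clauses, one can construct in time poly(k,Δ,1/ε) a set of axis-parallel flats of dimension at most Δ such that*

- *R\* ≤ 500 if the formula is satisfiable, and*
- *R\* > 500(1+ε) otherwise.*

The proof, in Appendix B, uses two encodings. The first stores Ω(log(1/ε)) bits in the numerical value of a coordinate. It uses points in convex position, in the spirit of [7]. The second stores Ω(log k) bits in the identity of the center that takes a given value, as in the permutation problems of [15]. Both use anchors to hold the centers in place, a common device (see [5]).

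If Δ ≥ 1/ε, the formula may have M = Θ(E) clauses. In this range an exponent o(E) gives time $2^{o(M)}$ for such formulas, and an exponent $E^{1-\beta}$, for a constant 0 < β < 1, gives time $2^{O(M^{1-\beta})}$.

For fixed ε ≤ ε₀ and Δ = ⌈k log k⌉ we may take M = Θ(Δ²). This gives the consequence for the exponent O(Δ + k log k) stated in Section 1.2.

## 5 Clustering Algorithms

We play k copies of the game and replace the helpers by exhaustive search.

**Algorithm 2: Clustering with advice.** The input includes a radius r > 0, an accuracy $\varepsilon=2^{-L}$, and a bit string.

1. Scale the instance so that r = 1, and initialize k copies of Algorithm 1.
2. Find the first flat l with $d(z_j,l)>1+\varepsilon$ for all j. If there is none, complete the centers with zeros, undo the scaling, and return them.
3. Read an index j and an instruction from the string, and apply the instruction to $z_j$ and l. Abort if the string is exhausted or the instruction is not available.
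4. Go to step 2.

To choose r we need a rough estimate of R*. The next lemma is essentially [14, Theorem 5.3]. Appendix C includes a proof for completeness.

**Lemma 5.1.** *Centers of radius $U\le(1+\sqrt{\Delta+1})R^*$ can be found in time $k^{O(k(\Delta+1))}nd$.*

**Theorem 5.2.** *Let k ≥ 2, Δ ≥ 0 and 0 < ε ≤ 1. Given n axis-parallel flats of dimension at most Δ in ℝᵈ, a (1+ε)-approximate k-clustering can be found deterministically in time*
$$2^{O\left(k\Delta\log(k/\varepsilon)+(k\log k)/\varepsilon\right)}\,nd .$$

See Appendix D for the proof.

## 6 Clustering with a satisfiability algorithm

If a larger ratio is acceptable, a flat that fixes only a few undetermined coordinates of a center can be tested one coordinate at a time. These tests form a k-CNF formula. Guessing is then needed only for flats that determine many new coordinates or that reduce the error substantially.

**Theorem 6.1.** *For all integers k, s ≥ 2, a 9√s-approximate k-clustering of axis-parallel flats can be found in time $2^{O(k^2(1+\Delta/s)\log s)}\mathrm{poly}(n,d)$, given an oracle that solves k-SAT on at most k²Δ variables.*

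See Appendix E for the proof. We combine it with the following statement from the preprints [1, 16] and [18, Corollary 2].

> **(S)** For every fixed w and δ > 0, satisfiability of w-CNF formulas on N variables can be decided in time $O(2^{\delta N})$.

**Corollary 6.2.** *Fix k ≥ 2 and δ > 0, and assume (S) if k ≥ 3. Then k-center for axis-parallel flats can be approximated within a constant depending only on k and δ, in time $2^{\delta\Delta}\mathrm{poly}(n,d)$.*

*Proof.* Choose s so that the coefficient of Δ in the exponent of Theorem 6.1 is at most δ/2. Answer the oracle calls using (S) with parameter δ/(4k²), and find assignments by self-reduction. For k = 2, use a polynomial-time algorithm for 2-SAT. ∎

## 7 Conclusions and Future Work

Missing entries add O(kΔ log(k/ε)) to the Bădoiu–Clarkson exponent. For Δ ≥ 6 and small ε, they can encode formulas of that size.

We have not obtained ratio 1+ε in time $2^{o(\Delta)}\mathrm{poly}(n,d)$ for fixed k and ε, even assuming (S). Testing coordinates one at a time loses a factor of order √s in Theorem 6.1, and s grows as δ decreases. Removing this loss is a natural next question.

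# Appendix

## A Proof of Theorem 3.1

In the next two lemmas, l is a flat presented by the adversary with $S_l\subseteq D$. Write $e=c^*|_D-z$ and $b=\|e|_{S_l}\|^2$.

**Lemma A.1.** *If 0 < η ≤ max{ε, min(b,1)/2}, then adding ηg to z lowers Φ by at least η².*

*Proof.* Let t = d(z,l) > 1+ε. The vector g is supported on $S_l$, and the condition d(c*,l) ≤ 1 reads
$$\|e|_{S_l}-tg\|\le1 .$$
Taking the inner product with g gives ⟨e,g⟩ ≥ t − 1 > ε. Squaring instead, and putting b′ = min(b,1), gives
$$\langle e,g\rangle\ \ge\ \frac{t^2-1+b}{2t}\ \ge\ \frac t2-\frac{1-b'}{2t}\ \ge\ \frac{b'}2,$$
where the last step uses t ≥ 1. Hence ⟨e,g⟩ ≥ η, and Φ drops by 2η⟨e,g⟩ − η² ≥ η². ∎

**Lemma A.2.** *If λ ≤ 1 and λ/2 ≤ Φ < 2λ, then LONG lowers Φ by at least λ²/64, or some JUMP lowers Φ by at least λ/8.*

*Proof.* If b ≥ λ/4, apply Lemma A.1 with η = λ/8.

Otherwise $f=e|_{D\setminus S_l}$ satisfies λ/4 < ‖f‖² < 2λ. It has at most Δ coordinates, and in particular Δ ≥ 1. Let $h=\sqrt{\lambda/(2\Delta)}$, and obtain ν by rounding each coordinate of f/h to a nearest integer. Then
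$$\|f-h\nu\|^2\le\frac{\Delta h^2}4=\frac\lambda8,\qquad 
\|\nu\|_1\le\frac{\sqrt\Delta\,\|f\|}h+\frac\Delta2\le3\Delta .$$
The first inequality shows that ν ≠ 0. So JUMP(ν) is available, and it lowers Φ by at least λ/4 − λ/8. ∎

**The strategy.** Define
$$\Psi=\Phi+\varepsilon^2(d-|D|),\qquad \theta=\varepsilon+2\Delta\varepsilon^2 .$$
After START we have d − |D| ≤ Δ and Ψ ≤ 1 + Δε². No later instruction will increase Ψ.

For EXTEND, we have $|c^*_a-x_{l,a}|\le1$. The helper can therefore choose i so that $|z_a-c^*_a|\le\varepsilon$, and Ψ does not increase.

When $S_l\subseteq D$, the helper chooses

- SHORT if Ψ ≤ θ;
- HALVE if θ < Ψ < λ;
- the instruction given by Lemma A.2 if Ψ > θ and Ψ ≥ λ.

We check the hypothesis of Lemma A.2 in the last case. Since Δε² < Ψ/2, we have Φ > Ψ/2 ≥ λ/2. If λ = 1, then Ψ ≤ 1 + Δε² < 1 + Ψ/2 gives Ψ < 2λ. If λ < 1, then Ψ < 2λ held just after the latest HALVE, and so it still holds. In both cases Φ ≤ Ψ < 2λ.

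**Counting rounds.** There is one START, and there are at most Δ EXTEND instructions.

Each SHORT begins with Ψ ≤ θ and lowers Ψ by at least ε², by Lemma A.1. So there are at most 1/ε + 2Δ of them.

HALVE is used only when λ > ε. It is therefore used at most L times, and λ ∈ {1, 1/2, …, ε} throughout.

For a given value of λ, each LONG or JUMP begins with Ψ ∈ [λ, 2λ). That value therefore sees at most 64/λ LONG instructions and at most 8 JUMP instructions. Summing over λ gives at most 128/ε and 8(L+1), respectively.

Altogether there are O(Δ + 1/ε) rounds.

**Counting bits.** The argument of EXTEND takes L + 2 bits. For JUMP, write each coordinate of ν as a sign bit, its absolute value in unary, and a terminating bit. This takes at most 5Δ bits. The total is at most Δ(L+2) + 40Δ(L+1) = O(ΔL). ∎

## B Proof of Theorem 4.1

### B.1 From tables to flats

A *table* has k′ ≤ k rows $u_j\in\mathbb R^\Delta$. The rows are partitioned into groups, and A(j) denotes the group of row j. A *demand* is a pair (G,h), where G is an axis-parallel flat in $\mathbb R^\Delta$ and
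$$h(j)=h_0+\tau_j+\tau_{A(j)},\qquad |h_0|+\sum_j|\tau_j|+\sum_A|\tau_A|\le20 .$$
All data are rational. A table meets the demand *with tolerance γ* if $d(u_j,G)^2+h(j)\le\gamma$ for some row j.

**Lemma B.1.** *Let r = 500 and C = 9r². From a list of demands and a rational γ ∈ (0, 1/10], one can construct in polynomial time axis-parallel flats of dimension at most Δ such that:*

1. *if some table meets all demands with tolerance γ, then R\* ≤ r;*
2. *if R\* ≤ (1+γ²)r, then some table meets all demands with tolerance Cγ.*

*Proof.* Add new coordinates with unit vectors $e_0$, $e_j$ for each row, and $e_A$ for each group. Put $w_j=400e_j+e_{A(j)}$.

For each row j, create a *post* $\{w_j+re_j\}\times\mathbb R^\Delta$ and two *anchors* $\{w_j\pm re_0\}\times\mathbb R^\Delta$. Also create the k − k′ points $2000\,i\,e_0$, for 1 ≤ i ≤ k − k′.

For each demand create the flat {p} × G, where
$$p=\zeta e_0-\sum_j\frac{\tau_j}{800}e_j-\sum_A\frac{\tau_A}2e_A .$$
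Choose a rational ζ ∈ [0, 500] such that $\|p\|^2=89999+h_0-\vartheta$ for some ϑ ∈ [γ, 2γ]. Then for every row j,
$$\|w_j-p\|^2=r^2+h(j)-\vartheta. \tag{1}$$

For part 1, use the centers $(w_j,u_j)$ and the extra points.

For part 2, take k balls of radius ρ = (1+γ²)r ≤ 505 that meet all the flats. Two posts are at distance at least 900√2. A post is at distance at least $\sqrt{900^2+400^2+500^2}>1100$ from each anchor of another row. Each extra point is at distance at least 1500 from every other flat.

All these distances exceed 2ρ. Hence the posts and the extra points use one ball each, and the ball of post j meets both anchors of j.

Write the center of that ball as $(w_j+\xi_j,u_j)$. Averaging its squared distances to the two anchors gives
$$\|\xi_j\|^2+r^2\le\rho^2\le(1+3\gamma^2)r^2,$$
so $\|\xi_j\|\le2\gamma r$. Each demand flat meets the ball of some post j. Since $\|w_j-p\|\le2r$, equation (1) yields
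$$d(u_j,G)^2+h(j)\le\vartheta+3\gamma^2r^2+2\|\xi_j\|\,\|w_j-p\|\le C\gamma. \qquad∎$$

From now on γ is the power of two with √ε ≤ γ < 2√ε. We take ε₀ small enough that Cγ < 1/4. It suffices to build demands that can be met with tolerance γ if the formula is satisfiable, and cannot be met with tolerance Cγ otherwise.

### B.2 Encoding Ω(kΔ log(1/ε)) clauses

Let q be the largest power of two with 144C²γq¹⁰ ≤ 1. For small ε₀ we have q ≥ 8 and log q = Ω(log(1/ε)). Put α = 6Cγq³, so that 4(αq²)² ≤ γ. Let N = ⌊k/2⌋⌊Δ/6⌋. We encode any formula with at most N⌊(log q)/3⌋ clauses.

**Registers.** Take two classes of N registers, each register having a value in {0, …, q−1}. A register of class 1 stores an assignment to the variables of up to ⌊(log q)/3⌋ clauses. A register of class 2 stores up to log q variables. There is room to give every clause a register of class 1, and every variable a register of class 2.

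For each pair of registers from different classes, forbid the pairs of values that disagree on a variable or falsify a stored clause. The formula is satisfiable exactly when all forbidden pairs can be avoided.

Use two groups of ⌊k/2⌋ rows, and give each group its own 3⌊Δ/6⌋ columns. A register receives two cells Y, Z in one row of its class's group, and one cell W in the other group. Every such cell lies in a column of its own group. Each group thus supplies 3N cells. The *value* of a cell is its table entry divided by α.

**Constraints.** For each register impose W ≥ 0, W ≤ q−1, and, for 0 ≤ i < q,
$$(W\le i-1)\ \vee\ (Y\ge i),\qquad (W\ge i+1)\ \vee\ (Z\le i^2). \tag{2}$$
For a forbidden pair (y,y′) of values of two registers, with cells Y, Z and Y′, Z′, impose
$$(Z-2yY\ge1-y^2)\ \vee\ (Z'-2y'Y'\ge1-y'^2). \tag{3}$$

A register with value v is meant to have W = Y = v and Z = v². This satisfies (2), and the first alternative of (3) becomes (v−y)² ≥ 1. So a satisfying assignment gives cell values that satisfy all constraints.

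Conversely, suppose that every constraint holds when its inequalities are relaxed by σ = 1/(4q). Give each register the value v nearest to W among the integers. Then 0 ≤ v < q. With i = v, the first alternatives in (2) fail even after relaxation. Hence Y ≥ v − σ and Z ≤ v² + σ, so
$$Z-2vY+v^2\le(2q-1)\sigma<1-\sigma .$$
By (3), no forbidden pair occurs, and the formula is satisfiable.

**Demands.** Let p be a vector supported on a set S of at most four columns, with entries in [−1,1]. Let J be a set of at most two rows, with thresholds $\beta_j\in[-1,1]$. To ask that $\langle p,u_j\rangle\ge\beta_j$ for some j ∈ J, use the demand
$$G=\{u:u|_S=p|_S\},\qquad h(j)=2\beta_j-\|p\|^2\ \ (j\in J),\qquad h(j)=1\ \ (j\notin J).$$
This h has the permitted form. For j ∈ J,
$$d(u_j,G)^2+h(j)=\|u_j|_S\|^2-2(\langle p,u_j\rangle-\beta_j).$$
If the request holds and all entries have absolute value at most αq², then the demand is met with tolerance γ. If the demand is met with tolerance Cγ, then $\langle p,u_j\rangle\ge\beta_j-C\gamma/2$ for some j ∈ J.

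First request $u_{j,a}\ge0$ and $-u_{j,a}\ge0$ for every row j and every column a of the other group. The intended table is zero in these places.

Each inequality in our constraints has the form $\sum_a\kappa_a u_{j,a}/\alpha\ge\kappa_0$. It involves at most two cells of one row j, and all its coefficients have absolute value at most q². Represent it by $p_a=\kappa_a/q^2$ and $\beta_j=\alpha\kappa_0/q^2$. The two sides of a disjunction belong to different groups, so their vectors have disjoint supports. For a disjunction, add the two vectors and let J consist of the two rows.

The intended table meets all these demands with tolerance γ. In any table that meets them with tolerance Cγ, each row's entries in the other group's columns have absolute value at most Cγ/2. So each constraint holds with relaxation 3(Cγ/2)q²/α = σ, and the formula is satisfiable.

### B.3 Encoding Ω(kΔ log k) clauses

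Assume k ≥ 2⁶⁰. Now let q be the largest power of two with q⁴ ≤ k, and put Q = q²/2 and m = ⌊Δ/2⌋.

**Lemma B.2.** *There are explicit maps $f_1,\dots,f_Q:\mathbb F_q^2\to\mathbb F_q$ such that, for any $y_1,\dots,y_Q\in\mathbb F_q$, the equations $f_v(i_v)=y_v$ have pairwise distinct solutions $i_1,\dots,i_Q$.*

*Proof.* Use each of the q maps (x,x′) ↦ x′ − ax exactly q/2 times. Any N of the equations define lines with at least t = ⌈2N/q⌉ different slopes, and t ≤ q. These lines cover at least tq − t(t−1)/2 ≥ tq/2 ≥ N points. Hall's theorem applies. ∎

**Pattern demands.** A *pattern* prescribes integer entries in one or two columns. To ask that some row of a set J match a pattern, let G be the flat defined by the pattern, and let h be 0 on J and 1 elsewhere. Our sets J will be a single row, a group, or two groups with one row removed from each. So h has the permitted form.

A table that satisfies these requests meets the demands with tolerance 0. Conversely, if a table meets them with tolerance Cγ < 1/4, rounding its entries to the nearest integers satisfies the requests exactly.

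**Registers.** Take groups $A_x,B_y$ for x, y ∈ [Q], each a copy of $\mathbb F_q^2$. This uses q⁴ rows. Take columns $a_t,b_t$ for t ∈ [m]. Request the following.

- Each row of $A_x$ has entry x in every column $b_t$. Each row of $B_y$ has entry y in every column $a_t$.
- Every number in [q²] occurs within each $A_x$ in each column $a_t$, and within each $B_y$ in each column $b_t$.

A group has q² rows, so each number in the second item occurs exactly once.

A *node* (x,y,t) ∈ [Q] × [Q] × [m] has two registers. Its left register sits in the row i of $A_x$ that has y in column $a_t$, and its value is $f_y(i)$. Its right register sits in the row i of $B_y$ that has x in column $b_t$, and its value is $f_x(i)$.

Apply Lemma B.2 separately to each group and column. It shows that every assignment of values to the registers is realized by a table satisfying the requests so far.

**Relations between registers.** Consider the following pairs of registers.

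| Pair | Pattern |
|---|---|
| left (x,y,t) and left (x′,y,t), with x ≠ x′ | $a_t=y$ |
| right (x,y,t) and right (x,y′,t), with y ≠ y′ | $b_t=x$ |
| left (x,y,t) and right (x,y,t′), for any t, t′ | $a_t=y,\ b_{t'}=x$ |

In each case the two registers lie in different groups. Within those two groups, the pattern is matched exactly by the two rows where the registers sit.

Request the pattern in the union of the two groups, with a row i removed from the first and a row i′ from the second. This fails exactly when the registers sit at i and i′. By excluding all pairs of rows with unwanted values, we can impose any relation on the values of the two registers.

Require the two registers of each node to have equal values, and call this the value of the node. We can now impose any condition on a single node, and any relation between two nodes that differ in one coordinate.

**Routing the formula.** Let μ = ⌊(log q)/15⌋ ≥ 1. We encode any formula with at most Q²mμ = Ω(kΔ log k) clauses.

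Give each node 3μ *slots*, so that the set of slots is the threefold product
$$\Omega=[Q]\times[Q]\times([m]\times[3\mu]).$$
Place at most μ clauses at each node, with one variable occurrence per slot. Let π permute the occurrences of each variable cyclically and fix the unused slots. A satisfying assignment is the same as a map $F_0:\Omega\to\{0,1\}$ that satisfies the clauses at every node and obeys $F_0\circ\pi=F_0$.

We can write $\pi=\pi_5\circ\dots\circ\pi_1$, where each $\pi_i$ changes only one of the three coordinates. This is the classical rearrangement argument for switching networks [4], which we recall.

Given a permutation of X × Y, draw an edge from y to y′ for each (x,y) ↦ (x′,y′). This bipartite multigraph is |X|-regular, so it has a proper edge coloring with colors in X, computable by repeated matching. If χ is the color of the edge, route
$$(x,y)\mapsto(\chi,y)\mapsto(\chi,y')\mapsto(x',y').$$
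Each of the three maps is a permutation. Apply this with X the first factor of Ω, and then again to the middle map for each χ. This gives the five factors.

Store $F_0$ and four auxiliary maps $F_1,\dots,F_4:\Omega\to\{0,1\}$ in the node values. This takes 15μ ≤ log q bits per node. With $F_5=F_0$, impose the clauses on $F_0$, together with the equations
$$F_i(\pi_i(\omega))=F_{i-1}(\omega)\qquad(\omega\in\Omega,\ 1\le i\le5).$$
Each condition concerns one node, or two nodes that differ in one coordinate. The equations can be solved for $F_1,\dots,F_4$ exactly when $F_0\circ\pi=F_0$. So the requests can all be satisfied exactly when the formula is satisfiable.

### B.4 Completing the proof

If k < 2⁶⁰, then log(k/ε) = O(log(1/ε)), and we use Section B.2. Otherwise we use whichever of Sections B.2 and B.3 admits more clauses. In both cases the number admitted is Ω(kΔ log(k/ε)), and the construction takes time poly(k,Δ,1/ε). Since γ² ≥ ε, Lemma B.1 gives the stated gap. ∎

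## C Proof of Lemma 5.1

Explore a tree whose nodes are k-tuples of partial centers, starting with empty domains. At each node choose a flat l maximizing $\rho=\min_jd(z_j,l)$. If ρ is finite, record the centers, completed with zeros. Their radius is at most ρ. For each j with $S_l\not\subseteq D_j$, create a child by copying the entries of $x_l$ on $S_l\setminus D_j$ into $z_j$.

Along any path, each center receives at most Δ+1 copies. So the depth is at most k(Δ+1), which gives the time bound.

Follow the path that always copies into the owner of l. Each copy raises that center's error by at most $(R^*)^2$. The path stops at a node where the owner j satisfies $S_l\subseteq D_j$. At that node,
$$\rho\le d(z_j,l)\le R^*+\sqrt{\Phi_j}\le(1+\sqrt{\Delta+1})R^* .$$
Return the best recorded centers. ∎

## D Proof of Theorem 5.2

Let ε′ be the power of two in (ε/6, ε/3]. Compute U by Lemma 5.1. If U = 0, the centers found are optimal.

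Otherwise R* > 0. Consider the radii $r=U(1+\varepsilon')^{-i}$, i ≥ 0, that are at least $U/(1+\sqrt{\Delta+1})$. There are O(log(Δ+2)/ε) of them, and one satisfies R* ≤ r ≤ (1+ε′)R*.

Run Algorithm 2 with this r and accuracy ε′. Consider the advice that always names the owner j of the current flat, followed by the instruction that the helper of Theorem 3.1 chooses for the target $c_j^*$.

After scaling, the current flat is within distance 1 of $c^*_j$, and at distance more than 1+ε′ from $z_j$. So the rounds that name j form a legal play of the game. By Theorem 3.1, the run returns centers after O(k(Δ + 1/ε)) rounds. Their radius is at most
$$(1+\varepsilon')r\le(1+\varepsilon')^2R^*\le(1+\varepsilon)R^*.$$

An index and an instruction name take O(log k) bits. The whole advice therefore has length at most
$$B=O\big(k(\Delta+1/\varepsilon)\log k+k\Delta\log(1/\varepsilon')\big)=O(E).$$

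Try every listed radius with every string of length B, and output the best centers returned. Each run takes time O(Bknd), so the total time is $2^{O(E)}nd$. Lemma 5.1 also runs within this bound. ∎

## E Proof of Theorem 6.1

We first assume that a positive r ≥ R* is given, and find centers of radius at most $r\sqrt{4+16s}$. Scale so that r = 1.

**Candidate values.** For each coordinate a, let $V_a$ be a maximal set of input values in that coordinate that are pairwise more than 2 apart. Flats supplying different members of $V_a$ have different owners, so $|V_a|\le k$.

If some flat owned by j fixes a, choose $y_{j,a}\in V_a$ within distance 3 of $c^*_{j,a}$. Otherwise choose $y_{j,a}\in V_a$ arbitrarily. Every flat l owned by j then satisfies
$$|y_{j,a}-x_{l,a}|\le4\qquad(a\in S_l). \tag{4}$$
Let Y be the set of all triples $(j,a,y_{j,a})$.

**The formula of a state.** A *state* is a k-tuple of partial centers. In a given state, call j *eligible* for l if

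- $D_j\ne\emptyset$,
- $|S_l\setminus D_j|\le s$, and
- $z_j$ and $x_l$ are at distance at most 2 on $S_l\cap D_j$.

A triple (j,a,v) *conflicts* with l if $a\in S_l\setminus D_j$ and $|v-x_{l,a}|>4$. A set of triples *rejects* l if, for every eligible j, it contains a triple (j,a,v) that conflicts with l.

Take a Boolean variable for each triple (j,a,v) with $D_j\neq\emptyset$, $a\notin D_j$ and $v\in V_a$. There are at most k²Δ variables. Require that each such pair (j,a) have a true triple, and that the true triples reject no flat.

The latter requirement gives one clause of negated variables for each flat and each choice of one conflicting triple per eligible index. There are at most $n(sk)^k$ such clauses. All clauses have width at most k.

From a satisfying assignment, complete each nonempty $z_j$ using true triples, and complete the others with zeros. Every flat has an eligible index with no conflict, so it lies within distance $\sqrt{4+16s}$ of that center.

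**Reaching a satisfiable state.** Start with empty domains. If Y rejects no flat, then Y satisfies the formula of the current state. Otherwise let l be the first flat that Y rejects, and let j be its owner. By (4), j is not eligible for l. Update $z_j$ as follows.

- If $D_j=\emptyset$ or $|S_l\setminus D_j|>s$, copy the entries of $x_l$ on $S_l\setminus D_j$ into $z_j$. This raises $\Phi_j$ by at most 1.
- Otherwise the distance t on $S_l\cap D_j$ exceeds 2. Move $z_j$ by the unit vector g towards $x_l$ in these coordinates. As in Lemma A.1, ⟨e,g⟩ ≥ t − 1 > 1, so $\Phi_j$ drops by at least 1.

Each center receives at most 1 + Δ/s updates of the first kind. Its error starts at 0 and stays nonnegative, so it receives at most as many of the second kind. A satisfiable state is therefore reached within T = ⌊2k(1 + Δ/s)⌋ updates.

**Finding that state.** We use a fingerprint argument in the style of Kleitman and Winston [13]. At each update, select at most k triples of Y that together reject the current flat. Let W be the set of all selected triples, so |W| ≤ kT.

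The set W and the list of owners determine the whole run. Indeed, at each step W rejects the flat that was chosen. Since W ⊆ Y, it rejects no earlier flat. So we can replay the run by always taking the first flat that W rejects.

Name a selected triple (j,a,v) by three numbers: j, the rank of a among the free coordinates of the first flat copied into $z_j$, and the rank of v in $V_a$. There are at most k²Δ names. During a replay, a name can be decoded as soon as $D_j\ne\emptyset$, and it is not needed earlier.

There are at most $s^{kT}(1+1/s)^{k^2\Delta}$ sets of at most kT names, and at most $2k^T$ lists of owners. Replay every pair, discard the replays that break down, and call the oracle on the formula of each final state. One of these formulas is satisfiable. The work is $2^{O(k^2(1+\Delta/s)\log s)}\mathrm{poly}(n,d)$.

**Choosing r.** Let μ be the largest difference between two input values in one coordinate of one optimal cluster. Then μ/2 ≤ R* ≤ μ√d/2. Try $r=2^{i-1}\mu'$ for every nonzero difference μ′ of input values within a coordinate, and every 0 ≤ i ≤ ⌈log d⌉. Discard a radius if some $|V_a|$ exceeds k. If R* > 0, one of these radii lies in [R*, 2R*], and the ratio is at most $2\sqrt{4+16s}<9\sqrt s$.

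To cover R* = 0, also try a positive r for which $2r\sqrt{4+16s}$ is smaller than every nonzero difference. Flats served by the same center then agree wherever both are fixed. They therefore have a common point, which we use as their center. Return the best solution found. ∎
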